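# Off-Policy Evaluation without Propensities in Adaptive Logs: An Equivalence with Online Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logs of recommendation, pricing and experimentation systems are routinely used to estimate the value of a new policy. For adaptively collected logs, existing root-$T$ guarantees need known or estimable propensities, or a parametric model with a well-behaved design. We study the case in which the logging policy is unknown and may change arbitrarily, subject to overlap, and the contexts also react to past outcomes. We give a black-box reduction to online square-loss regression whose error is $O(T^{-1/2}+\mathrm{Reg}_T/T)$, where $\mathrm{Reg}_T$ is the minimax regret of the reward class. The reduction yields finite-sample confidence intervals. We prove a matching lower bound for every reward class, once the class is enlarged by a single logged score. The two bounds differ by a factor that depends only on the overlap constant. Hence consistent evaluation is possible exactly when the class is online learnable, and root-$T$ evaluation is possible exactly when its regret is $O(\sqrt T)$. For a constant treatment effect with $d$ adaptively chosen linear covariates, we show that the minimax error has exact order $T^{-1/2}+(d/T)\log(eT/d)$.

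## 1. Introduction

Recommender systems, pricing engines and adaptive trials leave behind logs of contexts, decisions and outcomes. A basic use of such a log is *off-policy evaluation*: estimating the reward that another decision rule would have earned (Dudík et al. 2011). Suppose the *propensities*, the probabilities with which the logged decisions were drawn, are on record. Then importance weighting has error $O(T^{-1/2})$ after $T$ periods, however adaptive the system was. Often they are not on record, because decisions pass through business rules, manual overrides and models that are retrained without notice.

With independent data, one would estimate the propensities or compute weights that balance the covariates. Adaptive logs obstruct both remedies. A policy that changes in every period is seen through one draw only, so it cannot be estimated. Weights computed from the whole log depend on later decisions, and through them on the noise that they multiply.

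This paper determines which reward models permit evaluation in this situation, and at what rate. In period $t=1,\dots,T$ a context $x_t$ arrives, an action $a_t$ is drawn from an unknown distribution $p_t$, and the reward
$$y_t=f(x_t,a_t)+\xi_t \tag{1}$$
is recorded. The function $f$ belongs to a known class $\mathcal F$, and $\xi_t$ is conditionally centered noise. For a known target policy $\pi$, we want to estimate its average value on the logged contexts,
$$V=\frac1T\sum_{t=1}^T\sum_{a}\pi(a\mid x_t)f(x_t,a). \tag{2}$$

The past influences the log through two channels. The distribution $p_t$ may depend on all earlier outcomes, as it does under a bandit algorithm. The context $x_t$ may depend on them too. For example, earlier decisions affect which users return, and features are often outputs of models trained on earlier data. Neither dependence is modeled.

### 1.1. Our contribution: the exact cost of missing propensities

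Let $\mathrm{Reg}_T$ be the minimax regret of online regression over the reward class. We show that the minimax error for estimating $V$ has order
$$\frac1{\sqrt T}+\frac{\mathrm{Reg}_T}{T}. \tag{3}$$
The upper bound holds for every class. The lower bound holds for every class to which one function, a logged score, has been added (Sec. 2.4). No convexity or growth condition is imposed, and there is no logarithmic gap. The main consequences are as follows.

1. **Online learnability is necessary and sufficient.** Finite VC dimension does not suffice. Threshold functions, together with the score, admit no uniformly consistent estimator.
2. **The optimal estimator is oracle-efficient.** It runs three copies of any online regression algorithm and solves one quadratic equation per period. It comes with finite-sample confidence intervals.
3. **Below regret $\sqrt T$, missing propensities cost nothing to first order.** Suppose the regret is $o(\sqrt T)$ and the rewards are binary or homoscedastic. Then the mean squared error is asymptotically no larger than that of the doubly robust estimator supplied with the true $p_t$ and the true $f$.
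4. **Linear models face a barrier at $d\asymp\sqrt T/\log T$.** For a constant treatment effect with $d$ covariates, the minimax error has order $T^{-1/2}+(d/T)\log(eT/d)$. The barrier comes from the feedback into the contexts. If the contexts are fixed in advance, the error is $O(T^{-1/2})$ up to $d\asymp T/\log T$, even under an unknown adaptive policy.

### 1.2. Online regression algorithms

An online regression algorithm receives examples $(\zeta_t,u_t)$ one at a time, with labels $u_t\in[-1,1]$. Before example $t$ it holds a $[-1,1]$-valued predictor $\phi_t$, which is a deterministic measurable function of the earlier examples. It has *regret at most $R$* over a class $\mathcal F$ if
$$\sum_{t=1}^n(\phi_t(\zeta_t)-u_t)^2\le\sum_{t=1}^n(f(\zeta_t)-u_t)^2+R \tag{4}$$
for every $f\in\mathcal F$ and every sequence of length $n\le T$. The infimum of the attainable values of $R$ is $\mathrm{Reg}_T(\mathcal F)$. The class is *online learnable* if $\mathrm{Reg}_T(\mathcal F)=o(T)$. Two standard algorithms illustrate the range of values.

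*Exponential weights.* A finite class has $R=8\log|\mathcal F|$, and two algorithms can be merged at an extra cost of $8\log 2$ (Cesa-Bianchi and Lugosi 2006). A bounded linear model whose $D$ parameters lie in a compact convex set has
$$R=8D\,\big(1+\log(1+T/D)\big), \tag{5}$$
by the argument of Hazan et al. (2007), recalled in Sec. EC.4.

*Online gradient descent.* A bounded ball in the reproducing kernel Hilbert space of any bounded kernel has $R=O(\sqrt T)$ (Zinkevich 2003). Our estimator therefore has the root-$T$ rate for all such classes.

### 1.3. Related works

Most methods for evaluation from adaptive logs use recorded propensities (Hadad et al. 2021, Bibaut et al. 2021, Waudby-Smith et al. 2024). The same is true of the partially linear analysis of Lin, Khamaru and Wainwright (2023). Kato et al. (2021) estimate the propensities, under assumptions that make the logging policy converge and be learnable.

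The closest methods that need no propensities are the online de-biasing procedures of Deshpande et al. (2018, 2023) and Khamaru et al. (2021) for linear models. Wang et al. (2020) treat smooth parametric models of fixed dimension with adaptive contexts, under an eigenvalue condition in every period. From these papers we take the device of correcting a pilot fit with non-anticipative weights, chosen greedily and, as in Wang et al., capped in size. Their weights approximately invert a design matrix. Ours are driven by a regression oracle, which removes both the parametric form and the conditions on the contexts.

Lattimore (2023) and Lin, Ying et al. (2023) show that adaptivity can inflate the error in one linear coordinate by a factor $\sqrt d$. They do not require overlap in each period, and Theorem 4 shows that overlap leads to a different rate.

For independent data, Hirshberg and Wager (2021) obtain efficient estimates from balancing weights under a Donsker condition. Lower bounds with unknown propensities go back to Robins and Ritov (1997) and Robins et al. (2009). Like theirs, our priors correlate the propensity with the regression function. To our knowledge, no necessary and sufficient condition was known for adaptive logs.

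We also use several ideas from online learning. Choosing each move so that an opponent's capital cannot grow is the principle of defensive forecasting (Vovk et al. 2005). Online regression oracles have been used for contextual bandits (Foster and Rakhlin 2020) and for multicalibration (Garg et al. 2024). Lemma 1 is a version of the dual representation of regret in Rakhlin and Sridharan (2014).

### 1.4. Notations and paper organization

The letter $C$ denotes an absolute constant. Within period $t$ we abbreviate $\phi(x_t,a)$ to $\phi(a)$, and we write $\pi_t\phi=\sum_a\pi(a\mid x_t)\phi(a)$ and $p_t\phi=\sum_ap_t(a)\phi(a)$. We repeatedly use the *supermartingale bound*: a nonnegative supermartingale with $M_0=1$ satisfies $\log M_T\le L$ with probability at least $1-e^{-L}$. For $\{\pm1\}$-valued variables with means $m$ and $m'$, Pinsker's inequality and the $\chi^2$ bound give
$$\tfrac12(m-m')^2\le \mathrm{kl}(m,m')\le\frac{(m-m')^2}{1-m'^2}. \tag{6}$$

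Sec. 2 lists the assumptions. Sec. 3 proves the lower bound. Sec. 4 presents the estimator, its analysis and the minimax rates, and Sec. 5 concludes. The remaining proofs follow the references.

## 2. Models and Assumptions

The action set $\mathcal A$ is finite. Let $\mathcal H_{t}$ be generated by the first $t$ records $(x_{t'},a_{t'},y_{t'})$, and let $p_t(a)=\Pr[a_t=a\mid\mathcal H_{t-1},x_t]$.

### 2.1. Assumptions on the rewards

- **(A1)** $y_t\in[-1,1]$, and $\mathbb E[y_t\mid\mathcal H_{t-1},x_t,a_t]=f(x_t,a_t)$ for some $f\in\mathcal F$.
- **(A2)** The functions in $\mathcal F$ take values in $[-1/2,1/2]$.

Assumption (A1) says that the model is well specified and that there is no unobserved confounding. Assumption (A2) is a normalization.

### 2.2. Assumptions on the logging policy

- **(B1)** $\pi(a\mid x_t)\le Wp_t(a)$ for all $a$ and $t$, where $W>1$ is known.

This is the usual overlap condition. It places the unobserved importance weight $w_t^*=\pi(a_t\mid x_t)/p_t(a_t)$ in $[0,W]$. It also gives
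$$\mathbb E[w_t^*\phi(a_t)\mid\mathcal H_{t-1},x_t]=\pi_t\phi \tag{7}$$
for every $\phi$ determined before $a_t$ is drawn.

An *instance* is a function $f$ together with a law of the log satisfying (A1) and (B1). If these conditions hold given a finer history, then they hold given $\mathcal H_{t-1}$ by the tower property. The minimax error is
$$\mathcal E_T(\mathcal F,\pi)=\inf_{\hat V}\ \sup_{\text{instances}}\mathbb E|\hat V-V|,$$
where the infimum is over all estimators, including randomized ones.

### 2.3. Assumptions on the regression oracle

- **(C1)** We have an online regression algorithm on context–action pairs with regret at most $R$ over $\mathcal F$.

The estimator accesses $\mathcal F$ only through this algorithm.

### 2.4. The scored model

The following model is used for the general lower bound. The estimator does not need it.

- **(D1)** $\mathcal G$ is any nonempty class of functions from a countable set $\mathcal Z$ to $[-1/2,1/2]$. Contexts are pairs $x=(z,s)\in\mathcal Z\times[-1/2,1/2]$, the actions are $0$ and $1$, and
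$$\mathcal F_{\mathcal G}=\{(x,a)\mapsto a\,g(z):g\in\mathcal G\}\ \cup\ \{(x,a)\mapsto a\,s\}.$$

Action $1$ makes an offer, and action $0$ has mean reward zero. The number $s$ is a logged score, such as the platform's own forecast. The one added function is the hypothesis that this score is correct. A linear model with a spare coordinate already contains such a function. The lower bound applies to every class containing $\mathcal F_{\mathcal G}$. Countability of $\mathcal Z$ serves only to avoid questions of measurability.

## 3. Limitation of Estimation without Propensities

If the propensities are known, the estimate $T^{-1}\sum_tw_t^*y_t$ has error at most $\sqrt{W/T}$ for every class $\mathcal F$. The next theorem shows that every estimator without them pays the average regret of online regression.

**Theorem 1.** *Assume (D1), and let $\pi$ choose action $1$ with probability $q=1/32$ in every context. For all $T\ge1$ and $W>1$,*
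$$\mathcal E_T(\mathcal F_{\mathcal G},\pi)\ \ge\ \frac1{256}\max\left\{\frac1{\sqrt T},\ \Big(1-\frac1W\Big)\frac{\mathrm{Reg}_T(\mathcal G)}{T}\right\}.$$

The proof builds one law for the log that has two explanations. In the first, the reward function lies in $\mathcal G$, and offers are made slightly more often when it is high. In the second, the log was generated by $\pi$ itself and the score is correct. The two explanations assign different values to $\pi$. We start from a label process that is hard for online regression.

**Lemma 1.** *For every $\epsilon>0$ there are functions $z_t=z_t(u_1,\dots,u_{t-1})\in\mathcal Z$ and $\mu_t=\mu_t(u_1,\dots,u_{t-1})\in[-1/2,1/2]$, and a choice of $g_u\in\mathcal G$ for each $u\in\{\pm1\}^T$, with the following property. Generate $u$ so that $\mathbb E[u_t\mid u_1,\dots,u_{t-1}]=\mu_t$, and set*
$$D_t=g_u(z_t)-\mu_t,\qquad I=\mathbb E\sum_t(u_t-\mu_t)D_t,\qquad S=\mathbb E\sum_tD_t^2 .$$
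*Then $2I-S\ge\mathrm{Reg}_T(\mathcal G)-\epsilon$.*

The proof is in Sec. EC.1. Since $g_u$ depends on the whole sequence $u$, rewards generated from it leak information about future signs. We will see that the quadratic term $S$ pays for this leak.

*Proof of Theorem 1.* Let $\beta=1-1/W$, and draw $u$ as in Lemma 1. Generate actions and rewards recursively. Let
$$\mathcal K_{t-1}=\sigma(u_{t'},a_{t'},y_{t'}:t'<t),\qquad \bar u_t=\mathbb E[u_t\mid\mathcal K_{t-1}].$$
Given all of $u$ and the earlier records, take $a_t=1$ with probability
$$q\Big(1+\frac\beta2(u_t-\bar u_t)\Big). \tag{8}$$
If $a_t=1$, draw $y_t\in\{\pm1\}$ with mean $g_u(z_t)$. Otherwise set $y_t=0$. The logged context is $x_t=(z_t,s_t)$, where
$$s_t=\mathbb E[g_u(z_t)\mid\mathcal K_{t-1},a_t=1].$$
Thus $x_t$ is $\mathcal K_{t-1}$-measurable. Let $P$ be the joint law of $(u,a,y)$.

*The two explanations.* Conditional on $u$, the log satisfies (A1) with $f(x,a)=a\,g_u(z)$. By (8), the probability of action $1$ is at least $q(1-\beta)=q/W$. The probability of action $0$ is at least $1-q-q\beta\ge(1-q)/W$. So (B1) holds, and the value is $V_1=(q/T)\sum_tg_u(z_t)$.

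Without conditioning on $u$, we have $\Pr[a_t=1\mid\mathcal K_{t-1}]=q$ and $\mathbb E[y_t\mid\mathcal K_{t-1},a_t]=a_ts_t$. The marginal law of the log is therefore itself an instance, with $f(x,a)=as$. Its value is $V_0=(q/T)\sum_ts_t$.

An estimator with worst-case error $\rho$ satisfies both $\mathbb E|\hat V-V_1|\le\rho$ and $\mathbb E|\hat V-V_0|\le\rho$ under $P$. Hence
$$2\rho\ge\mathbb E[V_0-V_1]. \tag{9}$$

*The gap between the values.* By Bayes' rule and (8),
$$s_t-\mathbb E[g_u(z_t)\mid\mathcal K_{t-1}]=\frac\beta2\,\mathbb E[(u_t-\bar u_t)D_t\mid\mathcal K_{t-1}].$$
Here we used that $\mu_t$ is $\mathcal K_{t-1}$-measurable. Summing and applying the Cauchy–Schwarz inequality,
$$\mathbb E[V_0-V_1]\ge\frac{q\beta}{2T}\left(I-\sqrt{S\cdot\mathbb E\sum_t(\bar u_t-\mu_t)^2}\right). \tag{10}$$

*The information leak.* Define $P^\circ$ with the same law of $u$ and the same action kernels as $P$, but let $y_t$ have mean $\mu_t$ when $a_t=1$. The probability (8) is at most $2q$ and $|\mu_t|\le1/2$. So (6) gives
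$$\mathrm{KL}(P\|P^\circ)=\mathbb E\sum_ta_t\,\mathrm{kl}(g_u(z_t),\mu_t)\le\frac83\,qS=\frac S{12}.$$
Under $P^\circ$, the kernels of period $t$ do not involve later signs. Therefore $u_t$ has conditional mean $\mu_t$ given $\mathcal K_{t-1}$ under $P^\circ$. Apply the chain rule in the order $u_1,a_1,y_1,u_2,\dots$ and keep only the terms of the signs:
$$\mathrm{KL}(P\|P^\circ)\ge\mathbb E\sum_t\mathrm{kl}(\bar u_t,\mu_t)\ge\frac12\,\mathbb E\sum_t(\bar u_t-\mu_t)^2 .$$
The square root in (10) is thus at most $S/\sqrt6\le S/2$. By (9),
$$\rho\ge\frac{q\beta}{8T}(2I-S)\ge\frac{\beta\,(\mathrm{Reg}_T(\mathcal G)-\epsilon)}{256\,T}.$$
Letting $\epsilon\to0$ gives the second term of the bound.

*The parametric term.* Fix $g\in\mathcal G$ and a context $(z,s)$ with $|s-g(z)|=1/(2\sqrt T)$. Repeat this context and log with $\pi$. Let the reward be $0$ under action $0$. Under action $1$, let it lie in $\{\pm1\}$ with mean either $g(z)$ or $s$. By (6), the two laws have divergence at most $q/3$, so their total variation distance is below $1/2$. Their values differ by $q/(2\sqrt T)$. Le Cam's two-point bound gives $\rho\ge q/(8\sqrt T)$. $\square$

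As an example, let $\mathcal G$ be the $\{\pm1/2\}$-valued thresholds on the rationals. Draw fair labels $u_t\in\{\pm1\}$ and choose $z_t$ by bisection. Any algorithm has expected loss at least $T$, while some threshold has loss $T/4$. Hence $\mathrm{Reg}_T(\mathcal G)\ge3T/4$, and the minimax error does not tend to zero. If $z_1,\dots,z_T$ were fixed in advance, only $T+2$ functions would matter, and the estimator of the next section would have error $O(T^{-1/2})$.

## 4. Main Algorithm and Analysis

Algorithm 1 runs three copies of the regression oracle. The *pilot* predicts the rewards. Two *auditors*, indexed by $j\in\{+1,-1\}$, look for a function in $\mathcal F$ under which the estimate would be biased upward or downward. Each auditor bets on its current prediction. The weight $w_t$ is chosen to keep the auditors' total capital small, with a mild penalty on $w_t^2$. No propensity is estimated.

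The penalty involves a *working variance* $v_t\in[0,1]$, which may be any quantity computed before $y_t$ is read. The default is $v_t=1$.

---

**Algorithm 1: Policy evaluation without propensities.**

**Input:** the log, $\pi$, $W\le T$, and a parameter $\gamma\in[1,T/W]$. Set $\nu=\gamma/(WT)$ and $K_0^{+1}=K_0^{-1}=1$.

For $t=1,\dots,T$:

1. Let $\hat f_t$ be the pilot's predictor, clipped to $[-1/2,1/2]$. Let $f_t^j$ be the predictor of auditor $j$, and put $k_t^j=f_t^j-\hat f_t$.
2. For $w\in[0,W]$ define
$$B_t(\phi;w)=\frac{w\phi(a_t)-\pi_t\phi}{W+1},\qquad K_t^j(w)=K_{t-1}^j\Big(1+\frac j4B_t(k_t^j;w)\Big),$$
$$\Phi_t(w)=\frac{1+K_t^{+1}(w)+K_t^{-1}(w)}3 .$$
Let $w_t$ be the smallest minimizer of $\Phi_t(w)\,e^{\nu v_tw^2}$ over $[0,W]$. Set $K_t^j=K_t^j(w_t)$.
3. With probability $W/(W+1)$, set $(\tilde a_t,b_t)=(a_t,\,w_t/W)$. Otherwise draw $\tilde a_t\sim\pi(\cdot\mid x_t)$ and set $b_t=-1$. Give auditor $j$ the example $(x_t,\tilde a_t)$ with label $\hat f_t(\tilde a_t)+jb_t/2$.
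4. Give the pilot the example $(x_t,a_t)$ with label $y_t$.

**Output:**
$$\hat V=\frac1T\sum_{t=1}^T\Big[\pi_t\hat f_t+w_t\big(y_t-\hat f_t(a_t)\big)\Big].$$

---

All labels lie in $[-1,1]$. The function $\Phi_t$ is affine, so Step 2 amounts to checking the endpoints and the roots of a quadratic. Step 3 uses randomness independent of the log. We may therefore add its past draws to $\mathcal H_{t-1}$ without affecting (A1), (B1) or (7).

Sec. 4.1 decomposes the error and states the main bound. Secs. 4.2 and 4.3 supply its ingredients. Sec. 4.4 constructs confidence intervals, and Sec. 4.5 derives the minimax rates.

### 4.1. Analysis of the estimator

Write $h_t=f-\hat f_t$ for the pilot's error, and set
$$B_t(\phi)=B_t(\phi;w_t),\qquad N_t(\phi)=\frac{W\phi(a_t)^2+\pi_t(\phi^2)}{W+1}.$$
Let $\tilde{\mathbb E}_t$ denote expectation over the draw in Step 3. Then
$$B_t(\phi)=\tilde{\mathbb E}_t[b_t\phi(\tilde a_t)],\qquad N_t(\phi)=\tilde{\mathbb E}_t[\phi(\tilde a_t)^2],\qquad B_t(\phi)^2\le N_t(\phi), \tag{11}$$
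where the inequality uses $|b_t|\le1$.

**Lemma 2.** *We have $\hat V-V=\frac1T\sum_tw_t\xi_t+r$, where $r=\frac{W+1}T\sum_tB_t(h_t)$. The terms $w_t\xi_t$ are martingale differences.*

*Proof.* Substitute $y_t-\hat f_t(a_t)=\xi_t+h_t(a_t)$ and $\pi_t\hat f_t-\pi_tf=-\pi_th_t$. The weight $w_t$ is computed before $y_t$ is read, so (A1) gives the second claim. $\square$

The next theorem bounds the remainder $r$. It also shows that the weights are not much larger than the true importance weights.

**Theorem 2.** *Assume (A1), (A2), (B1) and (C1). Let $\delta\in(0,1)$ and $L=\log(6/\delta)$. With probability at least $1-\delta$,*
$$|r|\le\frac{W(20R+202L+16\gamma)}{T} \tag{12}$$
*and*
$$\frac1T\sum_tv_tw_t^2\le\frac1T\sum_tv_t(w_t^*)^2+\frac{2WL}\gamma. \tag{13}$$

*Proof.* Lemmas 3, 4 and 5 below hold together with probability at least $1-6e^{-L}=1-\delta$. Inequality (13) is part of Lemma 5. Substituting Lemmas 3 and 5 into Lemma 4 gives, for both signs $j$,
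$$j\sum_tB_t(h_t)\le R+50L+\tfrac32(6R+26L)+12L+8\gamma=10R+101L+8\gamma .$$
Multiplying by $(W+1)/T\le2W/T$ gives (12). $\square$

### 4.2. Analysis of the pilot

The pilot is trained only at the logged actions. Overlap transfers its accuracy to the actions of the target policy.

**Lemma 3.** *With probability at least $1-2e^{-L}$,*
$$\sum_th_t(a_t)^2\le2R+8L\qquad\text{and}\qquad\sum_tN_t(h_t)\le6R+26L .$$

The proof is a standard supermartingale argument and is given in Sec. EC.2.

### 4.3. The weighting procedure

Lemma 3 and the Cauchy–Schwarz inequality only bound $r$ at the order $\sqrt{R/T}$. To reach $R/T$, the terms $B_t(h_t)$ must cancel. They involve the unknown $f$, so the weights cannot target them directly. The auditors replace them by observable terms.

**Lemma 4.** *With probability at least $1-2e^{-L}$, for both $j\in\{\pm1\}$,*
$$j\sum_tB_t(h_t)\le R+50L+\frac32\sum_tN_t(h_t)+\sum_t\Big(jB_t(k_t^j)-\frac12N_t(k_t^j)\Big).$$

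*Proof.* Fix $j$, and write $h=h_t(\tilde a_t)$ and $k=k_t^j(\tilde a_t)$. On the example of Step 3, the auditor's loss minus the loss of $f$ is
$$X_t=\Big(k-\frac{jb_t}2\Big)^2-\Big(h-\frac{jb_t}2\Big)^2=(h-k)(jb_t-h-k).$$
By (C1), $\sum_tX_t\le R$. We have $|h|\le1$, $|k|\le3/2$ and $|h-k|\le3/2$. Hence $|X_t|\le21/4$ and $X_t^2\le25(h^2+k^2)$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, the partial products of
$$\exp\left(\frac{\tilde{\mathbb E}_tX_t-X_t}{50}-\frac{\tilde{\mathbb E}_tX_t^2}{2500}\right)$$
form a supermartingale. So, with probability at least $1-e^{-L}$,
$$\sum_t\tilde{\mathbb E}_tX_t\le R+50L+\frac12\sum_t\big(N_t(h_t)+N_t(k_t^j)\big).$$
By (11),
$$\tilde{\mathbb E}_tX_t=jB_t(h_t)-jB_t(k_t^j)+N_t(k_t^j)-N_t(h_t).$$
Rearranging and taking a union bound over $j$ completes the proof. $\square$

It remains to bound the last sum in Lemma 4. The true weight $w_t^*$ would make both bets fair, by (7). It is unknown, but it is always feasible in Step 2. The greedy choice therefore does at least as well as $w_t^*$ on every sample path.

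**Lemma 5.** *With probability at least $1-2e^{-L}$, inequality (13) holds and, for both $j$,*
$$\sum_t\Big(jB_t(k_t^j)-\frac14N_t(k_t^j)\Big)\le12L+8\gamma .$$

*Proof.* For $w\in[0,W]$ we have $|B_t(k_t^j;w)|\le3/2$, so all capitals are positive. Put $\Phi_t=\Phi_t(w_t)$ and $\Phi_0=1$. By (7),
$$\mathbb E[\Phi_t(w_t^*)\mid\mathcal H_{t-1},x_t]=\Phi_{t-1}.$$
Thus $M_t=\prod_{t'\le t}\Phi_{t'}(w_{t'}^*)/\Phi_{t'-1}$ is a positive martingale. The choice of $w_t$ gives
$$\Phi_t\,e^{\nu v_tw_t^2}\le\Phi_t(w_t^*)\,e^{\nu v_t(w_t^*)^2}.$$
Divide by $\Phi_{t-1}$ and multiply over $t$. With probability at least $1-e^{-L}$,
$$\log\Phi_T+\nu\sum_tv_t\big(w_t^2-(w_t^*)^2\big)\le\log M_T\le L. \tag{14}$$
Since $\Phi_T\ge1/3$ and $\log3\le L$, this proves (13).

The variable $w_t^*/W$ lies in $[0,1]$ and has conditional mean $1/W$. Using $e^x\le1+2x$ on $[0,1]$, the supermartingale bound gives $\sum_tw_t^*\le2T+WL$ with probability at least $1-e^{-L}$. On this event, because $\gamma\le T/W$,
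$$\nu\sum_t(w_t^*)^2\le\frac\gamma T\sum_tw_t^*\le2\gamma+L .$$
Then (14) yields $\log K_T^j\le\log(3\Phi_T)\le3L+2\gamma$.

Finally, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Together with (11), this gives
$$\log K_T^j\ge\frac14\sum_t\Big(jB_t(k_t^j)-\frac14N_t(k_t^j)\Big),$$
and the claim follows. $\square$

### 4.4. Construction of confidence intervals

Theorem 2 gives a risk bound, a computable confidence interval, and a comparison with the infeasible doubly robust estimator
$$V^*=\frac1T\sum_t\big[\pi_tf+w_t^*(y_t-f(a_t))\big].$$

**Corollary 1.** *Under the assumptions of Theorem 2, the following statements hold.*

*(a) With $\gamma=1$ and $v_t=1$,*
$$\mathbb E|\hat V-V|\le C\Big(\sqrt{\frac WT}+\frac{WR}T\Big).$$

*(b) Let $Q=1+T^{-1}\sum_tw_t^2$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$|\hat V-V|\le\sqrt{\frac{Q\log(4Q/\alpha^2)}{T}}+\frac{W\big(20R+202\log(12/\alpha)+16\gamma\big)}T .$$

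*(c) Let $W$ be fixed, $R=o(\sqrt T)$ and $\gamma=T^{1/4}$. Suppose that the conditional variance of $\xi_t$ is a constant and $v_t=1$, or that $y_t\in\{\pm1\}$ and $v_t=1-\hat f_t(a_t)^2$. Then, uniformly over such instances,*
$$T\,\mathbb E(\hat V-V)^2\le T\,\mathbb E(V^*-V)^2+o(1).$$

The proof is in Sec. EC.3. None of these statements requires the logging policy or the contexts to converge.

### 4.5. Minimax rates

We now combine the two bounds. For the scored model, let $\mathcal E_T(\mathcal G)=\sup_\pi\mathcal E_T(\mathcal F_{\mathcal G},\pi)$.

**Theorem 3.** *For every class $\mathcal G$ as in (D1), every $T\ge1$ and every $W>1$,*
$$\frac{1-1/W}{512}\left(\frac1{\sqrt T}+\frac{\mathrm{Reg}_T(\mathcal G)}T\right)\le\mathcal E_T(\mathcal G)\le CW\left(\frac1{\sqrt T}+\frac{\mathrm{Reg}_T(\mathcal G)}T\right).$$
*In particular, for fixed $W$, $\mathcal E_T(\mathcal G)\to0$ if and only if $\mathcal G$ is online learnable. Also, $\mathcal E_T(\mathcal G)=O(T^{-1/2})$ if and only if $\mathrm{Reg}_T(\mathcal G)=O(\sqrt T)$.*

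*Proof.* The lower bound follows from Theorem 1. For the upper bound, take an algorithm for $\mathcal G$ with regret at most $\mathrm{Reg}_T(\mathcal G)+1$. On examples with $a=0$, predict zero and make no update. On examples with $a=1$, merge this algorithm with the prediction $s$ by exponential weights. This gives (C1) for $\mathcal F_{\mathcal G}$ with $R=\mathrm{Reg}_T(\mathcal G)+1+8\log2$. If $W\le T$, apply Corollary 1(a). If $W>T$, the estimate $0$ suffices. $\square$

One might hope that the second term disappears when the target is a single regression coefficient, since every period then carries information about it. Consider the model
$$\begin{gathered}f(x,a)=\tau a+\langle\theta,x\rangle,\qquad a\in\{\pm1\},\quad x\in\mathbb R^d,\\ |\tau|\le\tfrac14,\quad\|\theta\|_\infty\le\tfrac12,\quad\|x\|_1\le\tfrac12,\quad p_t(\pm1)\ge\tfrac14,\end{gathered} \tag{15}$$
under (A1). The next theorem shows that the second term persists, including its logarithm.

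**Theorem 4.** *For $2\le d\le T$, the minimax value of $\mathbb E|\hat\tau-\tau|$ in model (15) is, up to absolute constants,*
$$\frac1{\sqrt T}+\frac dT\log\frac{eT}d .$$

Removing the feedback into the contexts removes the second term.

**Proposition 1.** *In model (15), suppose that $x_1,\dots,x_T$ are deterministic and $d\log(1+T)\le T/1000$. The policy may still be unknown and adaptive. Then some estimator has $\mathbb E|\hat\tau-\tau|\le7/\sqrt T$.*

The proofs are in Secs. EC.4 and EC.5.

## 5. Conclusion and future directions

We have shown that missing propensities in an adaptive log cost at most the average regret of online regression. In the scored model this cost is unavoidable for every class. The optimal estimator needs only an online regression algorithm and a bound on the overlap.

Several questions remain. Theorem 3 is sharp in the class and in $T$, but its two constants depend differently on $W$. The general lower bound uses the logged score, and we do not characterize classes that contain no such function. The intervals of Corollary 1(b) are valid in finite samples but conservative. It would also be useful to extend the reduction to misspecified models and to sequential decisions with state.

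# Proofs of Statements

## EC.1. Proof of Lemma 1

For bounded $\Lambda:\mathcal G\to\mathbb R$, define $U_0(\Lambda)=\sup_g\Lambda(g)$ and
$$U_{m+1}(\Lambda)=\sup_{z\in\mathcal Z,\ |\mu|\le1/2}\mathbb E\,U_m\big(g\mapsto\Lambda(g)+(u-\mu)^2-(u-g(z))^2\big),$$
where $u\in\{\pm1\}$ has mean $\mu$. By induction, each $U_m$ is convex, is monotone, and commutes with adding constants. In particular, it is $1$-Lipschitz in the supremum norm. Taking $\mu=g(z)$ shows that $U_1(\Lambda)\ge\Lambda(g)$ for every $g$. Hence $U_m\ge U_0$ for all $m$, again by induction.

We construct an algorithm with regret at most $U_T(0)$. Let $\Lambda_t(g)$ be its regret against $g$ after $t$ examples. Given the input $z$ at time $t$, put
$$A(u)=U_{T-t}\big(g\mapsto\Lambda_{t-1}(g)+2u\,g(z)-g(z)^2\big),$$
and predict $\mu=(A(1)-A(-1))/4$. The Lipschitz property gives $|\mu|\le1/2$. It also makes the prediction continuous in the past labels, so the algorithm is measurable.

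If the label is $u\in[-1,1]$, then $U_{T-t}(\Lambda_t)=\mu^2-2u\mu+A(u)$. This is convex in $u$, and by the choice of $\mu$ it has the same value at $u=1$ and $u=-1$. It is therefore at most its expectation for a random sign with mean $\mu$. That expectation is at most $U_{T-t+1}(\Lambda_{t-1})$. Consequently,
$$\sup_g\Lambda_t(g)\le U_{T-t}(\Lambda_t)\le U_T(0)\qquad\text{for all }t\le T,$$
so $\mathrm{Reg}_T(\mathcal G)\le U_T(0)$.

Now unroll the definition of $U_T(0)$, choosing each pair $(z_t,\mu_t)$ and each final $g_u$ within $\epsilon/(T+1)$ of the supremum. The identity
$$(u_t-\mu_t)^2-(u_t-g_u(z_t))^2=2(u_t-\mu_t)D_t-D_t^2$$
gives $2I-S\ge U_T(0)-\epsilon$. $\square$

## EC.2. Proof of Lemma 3

Let $e_t$ be the pilot's unclipped prediction at $(x_t,a_t)$ minus $f(x_t,a_t)$. By (C1), $\sum_te_t^2\le R+2\sum_t\xi_te_t$. Conditionally, $\xi_t$ is centered and lies in an interval of length two. By Hoeffding's lemma, the partial products of $\exp(\xi_te_t/2-e_t^2/8)$ form a supermartingale. So, with probability at least $1-e^{-L}$,
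$$\sum_t\xi_te_t\le\frac14\sum_te_t^2+2L,\qquad\text{and hence}\qquad\sum_te_t^2\le2R+8L .$$
By (A2), clipping gives $|h_t(a_t)|\le|e_t|$. This proves the first claim.

Next, $h_t^2\le1$, and $e^{-x}\le1-x/2$ on $[0,1]$. So the partial products of $\exp(p_t(h_t^2)/2-h_t(a_t)^2)$ form a supermartingale. Outside a further event of probability $e^{-L}$,
$$\sum_tp_t(h_t^2)\le2\sum_th_t(a_t)^2+2L\le4R+18L .$$
By (B1), $N_t(h_t)\le h_t(a_t)^2+p_t(h_t^2)$. Summing proves the second claim. $\square$

## EC.3. Proof of Corollary 1

The algorithm does not depend on $\delta$. Integrating the tails in Theorem 2 therefore gives
$$(\mathbb Er^2)^{1/2}\le\frac{CW(R+\gamma)}T,\qquad\frac1T\,\mathbb E\sum_tv_t\big(w_t^2-(w_t^*)^2\big)\le\frac{CW}\gamma . \tag{16}$$
Let $\sigma_t^2\le1$ be the conditional variance of $\xi_t$, and let $Y=\sum_tw_t\xi_t$. Then $\mathbb EY^2=\mathbb E\sum_t\sigma_t^2w_t^2$.

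*(a)* We have $\mathbb E(w_t^*)^2\le W\,\mathbb Ew_t^*=W$. So (16) gives $\mathbb EY^2\le CWT$. The claim follows from Lemma 2, (16) and $W/T\le\sqrt{W/T}$.

*(b)* We use the method of mixtures (Robbins 1970). By Hoeffding's lemma, $\mathbb E\exp(\lambda Y-\frac{\lambda^2}2\sum_tw_t^2)\le1$ for every real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,1/T)$ gives
$$\mathbb E\big[Q^{-1/2}\exp\big(Y^2/(2TQ)\big)\big]\le1 .$$
By Markov's inequality, $Y^2\le TQ\log(4Q/\alpha^2)$ with probability at least $1-\alpha/2$. Combine this with (12) for $\delta=\alpha/2$.

*(c)* By (16), $T\,\mathbb Er^2=o(1)$. Since $\mathbb EY^2\le W^2T$,
$$T\,\mathbb E(\hat V-V)^2=\frac1T\,\mathbb E\sum_t\sigma_t^2w_t^2+o(1),\qquad T\,\mathbb E(V^*-V)^2=\frac1T\,\mathbb E\sum_t\sigma_t^2(w_t^*)^2 .$$
If $\sigma_t^2$ is constant, (16) finishes the proof. For binary rewards, $\sigma_t^2=1-f(a_t)^2$, so $|\sigma_t^2-v_t|\le|h_t(a_t)|$. Lemma 3 gives $T^{-1}\mathbb E\sum_t|h_t(a_t)|\le C\sqrt{(R+1)/T}=o(1)$. We may therefore replace $\sigma_t^2$ by $v_t$ in both sums and apply (16). $\square$

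## EC.4. Proof of Theorem 4

*Upper bound.* We first verify (5). Let $\Theta\subset\mathbb R^D$ be the parameter set and let $\ell_t(\vartheta)$ be the square loss on example $t$. The function $e^{-\ell_t/8}$ is concave. So exponential weights with the uniform prior has cumulative loss at most $-8\log\mathbb E_\vartheta\prod_te^{-\ell_t(\vartheta)/8}$.

Fix a comparator $\vartheta^*$. The set $(1-\epsilon)\vartheta^*+\epsilon\Theta$ has prior mass at least $\epsilon^D$. On this set, $e^{-\ell_t(\vartheta)/8}\ge(1-\epsilon)e^{-\ell_t(\vartheta^*)/8}$ by concavity. The regret is thus at most $8D\log(1/\epsilon)-8T\log(1-\epsilon)$. Taking $\epsilon=D/(T+D)$ gives (5).

In model (15), $\tau$ is half the difference between the values of the two constant policies. Both satisfy (B1) with $W=4$. Apply Corollary 1(a) to each, with (5) and $D=d+1$. The case $T<4$ is trivial.

*Lower bound.* For the term $T^{-1/2}$, use $x_t=0$, fair actions and rewards in $\{\pm1\}$. Apply Le Cam's bound to $\tau=0$ and $\tau=1/(4\sqrt T)$, whose laws have divergence at most $1/16$ by (6).

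For the second term, put
$$m=d-1,\qquad \omega=\frac{eT}m\ge e,\qquad\Delta=10^{-3}\,\frac mT\log\omega\le10^{-3}.$$
Under the first hypothesis, $\tau=\theta_d=0$, and $\theta_1,\dots,\theta_m$ are independent and uniform on $[-1/2,1/2]$. All posteriors below refer to this hypothesis. Rewards always lie in $\{\pm1\}$.

Call period $t$ *active* if some coordinate has posterior variance at least $16\Delta$ given the earlier records. In that case let $i$ be the first such coordinate, with posterior mean $\bar\theta$ and variance $\varsigma^2$. Set $c=\sqrt\Delta/\varsigma\le1/4$ and
$$x_t=c\,\mathbf e_i+2c\bar\theta\,\mathbf e_d,\qquad p_t(a)=\frac{1+ac(\theta_i-\bar\theta)}2,$$
where $\mathbf e_i$ is the $i$-th coordinate vector. In an inactive period, use $x_t=0$ and a fair action. The posterior then does not change, so all later periods are inactive. For each fixed $\theta$, these rules define an instance of (15).

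Average over $\theta$. In an active period, $a_t$ is fair given the past, and
$$\mathbb E[y_t\mid\mathcal H_{t-1},a_t]=c\bar\theta+a_tc^2\varsigma^2=c\bar\theta+\Delta a_t .$$
The second hypothesis is the single instance with $\tau=\Delta$, $\theta=\mathbf e_d/2$, fair actions, and the same rule for computing $x_t$ from the earlier records. In active periods it gives the same conditional law of $(a_t,y_t)$. Let $A$ be the event that all $T$ periods are active. The two laws of the log agree on $A$. Hence every estimator has worst-case error at least $\Delta\Pr[A]/2$.

It remains to bound $\Pr[A^c]$ under the first hypothesis. In an active period, compare the law of $(a_t,y_t)$ given $\theta$ with a fair action and an independent reward of mean $c\bar\theta$. By (6), the divergence is at most $3c^2(\theta_i-\bar\theta)^2$, whose posterior mean is $3\Delta$. Inactive periods carry no information. The mutual information between $\theta$ and the log is therefore at most $3T\Delta$. This mutual information equals the expected divergence of the final posterior from the prior.

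On $A^c$, all $m$ final posterior variances are below $16\Delta$. The prior has density one, and a Gaussian maximizes entropy for given variances. So on $A^c$ the divergence is at least
$$\frac m2\log\frac1{32\pi e\Delta}\ge\frac m4\log\omega .$$
The last step uses $\log\omega\le\sqrt\omega$ and $32\pi e^2<1000$. Markov's inequality gives $\Pr[A^c]\le12\cdot10^{-3}$. The minimax error is thus at least $\Delta/4$. Since $d/2\le m\le d$, this has the claimed order. $\square$

## EC.5. Proof of Proposition 1

We use a regularized form of the forward orthogonal deviations of Arellano and Bover (1995). Append the contexts $x_{T+i}=\mathbf e_i/\sqrt d$ for $i\le d$. For $t\le T$, let $\Gamma_t=\sum_{t'=t}^{T+d}x_{t'}x_{t'}^\top$ and $\ell_t=x_t^\top\Gamma_t^{-1}x_t\in[0,1)$, and let $\Gamma_{T+1}=I_d/d$. Since $1-\ell_t=\det\Gamma_{t+1}/\det\Gamma_t$,
$$\Lambda:=\sum_{t\le T}\ell_t\le\log\det\Big(I_d+d\sum_{t\le T}x_tx_t^\top\Big)\le d\log(1+T)\le\frac T{1000}.$$

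Let $\psi_t\in\mathbb R^{T+d}$ be the orthogonal projection of the $t$-th coordinate vector onto
$$\mathcal N_t=\Big\{w:\ w_{t'}=0\text{ for }t'<t,\ \ \sum_{t'}w_{t'}x_{t'}=0\Big\}.$$
Its $t$-th entry and its squared norm both equal $1-\ell_t$. For $t'>t$, the vector $\psi_{t'}$ lies in $\mathcal N_t$ and has $t$-th entry zero. Hence the $\psi_t$ are orthogonal.

Put $w=\sum_{t\le T}a_t\psi_t$. Then $\|w\|_2^2\le T$. For $t\le T$ we have $w_t=(1-\ell_t)a_t+m_t$, where $m_t$ depends only on $a_1,\dots,a_{t-1}$. All sums below run over $t\le T$. Let $\hat\tau$ be the ratio $\sum_tw_ty_t/\sum_tw_ta_t$ clipped to $[-1/4,1/4]$, or $0$ if the denominator is not positive.

Because $w\in\mathcal N_1$ and the weights are non-anticipative,
$$\Big|\sum_tw_t\langle\theta,x_t\rangle\Big|\le\frac{\|w\|_2\|\theta\|_2}{\sqrt d}\le\frac{\sqrt T}2,\qquad\mathbb E\Big(\sum_tw_t\xi_t\Big)^2\le T. \tag{17}$$

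To bound the denominator, let $G=T-\sum_tw_ta_t=\Lambda-\sum_tm_ta_t$. From $\|w\|_2^2\le T$ we get $\sum_t(w_t-a_t)^2\le2G$. Since $m_t=(w_t-a_t)+\ell_ta_t$ and $(x+y)^2\le1.05x^2+21y^2$,
$$\sum_tm_t^2\le2.1\,G+21\Lambda .$$
The conditional mean of $a_t$ lies in $[-1/2,1/2]$. By Hoeffding's lemma and the supermartingale bound, with probability at least $1-1/T$,
$$-\sum_tm_ta_t\le\frac12\sum_t|m_t|+\frac1{20}\sum_tm_t^2+10\log T\le\frac T4+0.3\sum_tm_t^2+10\log T .$$
Combining these bounds, and using $\log T\le T/1000$,
$$0.37\,G\le\frac T4+7.3\Lambda+10\log T\le0.27\,T .$$
So $\sum_tw_ta_t\ge T/4$ on this event. With (17),
$$\mathbb E|\hat\tau-\tau|\le\frac4T\cdot\frac{3\sqrt T}2+\frac1{2T}\le\frac7{\sqrt T}.\qquad\square$$
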